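\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Des}{\operatorname{Des}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\alg}{\textsc{CoRE}}

\title{Sharp Minimax Regret for Batched Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
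We present \alg\ (Certify or Rank-and-Eliminate), a batched algorithm for stochastic linear bandits with a fixed set of $K\ge d$ arms in $\RR^d$. Over $T$ rounds its regret is $O\big(\sqrt{dT\min\{d,\log(eK/d)\}}\big)$, with no hidden logarithmic factors, and it never uses more than $(1+o(1))\log_2\log_2T$ batches. The same algorithm is asymptotically optimal on every instance with a unique best arm, where its expected number of batches tends to $3$. We also prove a matching regret lower bound for all $K$, $d$ and $T$, which holds even for fully sequential algorithms. This determines the minimax regret of the problem up to an absolute constant. A second lower bound shows that, for fixed $d$, the worst-case number of batches is optimal up to an additive constant. Compared with the batched algorithms of Ren, Jin and Xu (2024) and Yu and Oh (2025), our regret bound removes a factor $\sqrt{\log T}\log\log T$ and improves the dependence on $K$.
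\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks one of $K$ known vectors in $\RR^d$ and observes a noisy value of an unknown linear function at that vector. When feedback is slow, as in a clinical trial, the learner has to schedule many pulls at once and can revise its plan only a few times. This is the batched setting \citep{perchet,gao}. The basic question is how few batches suffice to do as well as a sequential learner.

There are two standard ways to measure the regret $R_T$ over $T$ rounds. The \emph{worst-case} regret is the largest regret over all instances at a given horizon. The \emph{asymptotic} regret is the limit of $R_T/\log T$ on a fixed instance. For consistent algorithms it is at least an explicit constant $c^*$ \citep{end}.

\citet{ren} gave one batched algorithm, E$^4$, that does well in both senses. It has worst-case regret $O(\sqrt{dT\log(KT)}\log\log T)$ with $O(\log\log T)$ batches, and it attains $c^*$ with $3$ batches in expectation as $T\to\infty$. \citet{yu} improved the worst-case bound for exponentially large $K$. Both bounds carry an extra factor $\sqrt{\log T}\log\log T$. \citet{wang} recently obtained $O(d\sqrt T)$ with no such factor, but with order $\log T$ batches and no gain for small $K$.

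The correct dependence on $K$ has also been unclear, even for sequential algorithms. For fixed arm sets and $K=d^2$, the best bounds we know of are $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log d})$.

We close both gaps. Throughout the paper,
\[
\Lambda=\min\{d,\log(eK/d)\}.
\]

\begin{table}[t]
\centering
\caption{Regret and batch complexity for a fixed set of $K$ arms. The batch lower bound $\log_2\log_2T-O(1)$ is for fixed $d$. The lower bounds in the last two columns are due to \citet{end} and \citet{ren}.}
\label{tab}
\medskip
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Finite-time setting}&\multicolumn{2}{c}{Asymptotic setting}\\
\cmidrule(r){2-3}\cmidrule(l){4-5}
&Worst-case regret&Batches&Regret&Batches\\
\midrule
\citet{bck}&$O(\sqrt{dT\log K})$&sequential&--&--\\
\citet{wang}&$O(d\sqrt T)$&$O(\log T)$&--&--\\
\citet{ren}&$O(\sqrt{dT\log(KT)}\log\log T)$&$O(\log\log T)$&$c^*$&$3$\\
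\citet{yu}&$O(\sqrt{dT\min\{\log(KT),d+\log T\}}\log\log T)$&$O(\log\log T)$&--&--\\
\midrule
Lower bounds (Theorems \ref{thm:lower}, \ref{thm:batch})&$\Omega(\min\{T,\sqrt{d\Lambda T}\})$&$\log_2\log_2T-O(1)$&$c^*$&$3$\\
\alg\ (Theorem \ref{thm:main})&$O(\sqrt{d\Lambda T})$&$(1+o(1))\log_2\log_2T$&$c^*$&$3$\\
\bottomrule
\end{tabular}}
\end{table}

\noindent\textbf{Our contributions} are the following; Table~\ref{tab} compares them with earlier work.
\begin{itemize}
\item We give an algorithm with regret $O(\sqrt{d\Lambda T})$ and at most $(1+o(1))\log_2\log_2T$ batches. It retains both asymptotic guarantees of E$^4$: the constant $c^*$, and $3$ batches in expectation.
\item We show that every algorithm, batched or not, has regret $\Omega(\min\{T,\sqrt{d\Lambda T}\})$ on some fixed set of at most $K$ arms. The minimax rate therefore moves from $\sqrt{dT}$ at $K=d$ to $d\sqrt T$ at $K=2^d$ as $\sqrt{dT\log(eK/d)}$.
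\item We show that $B$ adaptively chosen batches force regret $\Omega(T^{1/(2-2^{1-B})})$, with a constant that does not depend on $B$. For fixed $d$, the number of batches needed for the minimax rate is thus $\log_2\log_2T\pm O(1)$.
\end{itemize}

\paragraph{Notation} Logarithms are natural unless a base is shown. The number of times $\log$ must be applied to $d$ to reach a value at most $1$ is $\log^*d$. We write $\|x\|_A^2=x^\top Ax$, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Related Work}\label{sec:related}

\citet{cds} and \citet{perchet} showed that order $\log\log T$ policy changes give nearly minimax regret in multi-armed bandits. \citet{gao} proved the lower bound $\Omega(B^{-2}\sqrt K\,T^{1/(2-2^{1-B})})$ for $B$ adaptive batches. Our Theorem~\ref{thm:batch} follows their argument, and removes the factor $B^{-2}$ in the two-armed case by weighting the batches unequally. Batched linear bandits were studied by \citet{esf} and \citet{ruan}, among others. The closest results to ours are those of \citet{ren} and \citet{yu}. Asymptotically optimal sequential algorithms appear in \citet{end} and \citet{ids}. Our first three batches follow the plan of \citet{ren}, with a simpler test. Our new algorithmic work is in the later batches.

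Without a batch constraint, exponential weights gives regret $O(\sqrt{dT\log K})$ for bounded losses \citep{bck}. \citet{wang} and \citet{gopalan} obtain $O(d\sqrt T)$ for stochastic rewards. Like \citet{ao} and \citet{wang}, we let later elimination phases fail more often than earlier ones. In pure exploration, \citet{maiti} find an $\varepsilon$-best arm with constant probability from $O(d\log(eK/d)/\varepsilon^2)$ samples, using median elimination \citep{median}. Our ranking step serves a similar purpose. It shrinks the candidate list at the tower rate used by \citet{agarwal} for identifying the best coin in few rounds.

For lower bounds with a fixed arm set, the standard construction is a product of multi-armed bandits; see, for example, \citet{tajdini}. For $d\le K\le2^d$ it gives $\Omega(\sqrt{dT\log K/\log d})$. \citet{li} obtain the full factor $\sqrt{\log K}$, using arm sets that change over time. \citet{yu} also quote a bound $\Omega(\sqrt{dT\log K})$ from 2019 lecture notes of Zhou. We have not been able to consult those notes, but to our recollection they too use changing arm sets. For a fixed arm set, Theorem~\ref{thm:main} rules out a bound of that form when $K=d^{1+o(1)}$.

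Our regret lower bound hides one good block of arms among many. Constructions of this kind yield a similar logarithm of a ratio for adversarial bandits with expert advice \citep{ito}. The analysis of a block uses a truncated second moment, in the spirit of the adaptive query lower bounds of \citet{sim}.

\section{Preliminary}

Let $2\le d\le K$, and let $\cX\subset\RR^d$ be a known set of at most $K$ arms. The horizon $T$ is known. Pulling $x_t\in\cX$ in round $t$ yields $y_t=\la x_t,\theta\ra+\eta_t$, where $\theta\in\RR^d$ is unknown. Conditionally on $x_t$ and the past, the noise satisfies $\EE e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all real $\lambda$. All lower bounds use independent $N(0,1)$ noise.

Write $\mu_x=\la x,\theta\ra$, $\mu^*(\cA)=\max_{x\in\cA}\mu_x$ and $\Delta_x=\mu^*(\cX)-\mu_x$. The regret is $R_T=\EE\sum_{t=1}^T\Delta_{x_t}$. Let $L\ge1$ be a bound on $\max_x|\mu_x|$; our algorithm does not need to know it. Design matrices are always inverted on the span of the arm set in question.

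\paragraph{Asymptotic lower bound} For $w\in[0,\infty)^{\cX}$ let $H_w=\sum_xw_xxx^\top$. When the best arm $x^*$ is unique, put $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$ and
\begin{equation}\label{eq:cstar}
c^*=\inf\Big\{\sum_x\alpha_x\Delta_x:\ \alpha\in(0,\infty)^{\cX},\ \ \|x^*-x\|^2_{H_\alpha^{-1}}\le\Delta_x^2/2\ \text{ for all }x\ne x^*\Big\}.
\end{equation}
Requiring strictly positive weights does not change the infimum, since adding a small weight to every arm preserves feasibility.

\begin{lemma}[\citealp{end}]
Under Gaussian noise, an algorithm with $R_T=o(T^p)$ for all $\theta$ and all $p>0$ satisfies $\liminf_{T\to\infty}R_T/\log T\ge c^*$.
\end{lemma}

An algorithm is \emph{asymptotically optimal} if $\limsup_{T\to\infty}R_T/\log T\le c^*$ on every instance with a unique best arm.

\paragraph{Least squares estimators} Each estimate uses the data of a single batch. With sums over that batch, set $H=\sum_tx_tx_t^\top$, $\hat\theta=H^{-1}\sum_tx_ty_t$ and $\hat\mu_x=\la x,\hat\theta\ra$. The arms of a batch are fixed when it starts. Hence, conditionally on the earlier batches, every nonzero $z$ in their span and every $u\ge0$ satisfy
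\begin{equation}\label{eq:subg}
\PP\big(\la z,\hat\theta-\theta\ra\ge u\|z\|_{H^{-1}}\big)\le e^{-u^2/2}.
\end{equation}

\section{A Minimax Optimal Batched Algorithm}

Algorithm~\ref{alg:main} has two parts. The \emph{opening}, batches 1 to 3, tries to certify the best arm cheaply. If it does not succeed, the algorithm runs a sequence of elimination \emph{phases} on fresh data. To \emph{commit} to an arm is to pull it in all remaining rounds, as one last batch. Ties are broken by a fixed rule.

We explore with exact D-optimal designs, which need no rounding and do not pull any one arm too often.

\begin{definition}\label{def:design}
Let $\cA\subseteq\cX$ span a space of dimension $r$, and let $s\ge1$ be an integer. Then $\Des(\cA,s)$ is a multiset of $r(s+1)$ arms of $\cA$ that maximizes the determinant of $H=\sum xx^\top$ on that space. If $r=0$, nothing is pulled and the zero arm has estimate $0$.
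\end{definition}

The phases are indexed backwards from $J$ to $0$. Phase $j$ has accuracy $\varepsilon_j$ and confidence parameter $v_j$, where
\begin{equation}\label{eq:schedule}
\rho=\sqrt{d\Lambda/T},\qquad v_j=2^{(3/2)^j},\qquad\varepsilon_j=2^{2^j}v_j^4\rho,\qquad J=\max\{j\ge0:\varepsilon_j<1\}.
\end{equation}
Since $\varepsilon_0=32\rho$, the index $J$ exists whenever $T>1024\,d\Lambda$.

\begin{algorithm}[t]
\caption{Certify or Rank-and-Eliminate (\alg)}\label{alg:main}
\textbf{Input:} arm set $\cX$, horizon $T\ge3$, parameter $\xi\in[(\log T)^{-1/4},1]$.
\begin{algorithmic}[1]
\STATE If $T\le1024\,d\Lambda$, commit to any arm.
\IF{$T\ge d\log^4T$}
\STATE \emph{Batch 1:} play $\Des(\cX,\lceil\xi\log T\rceil)$ and let $\tilde x$ be the arm with the largest estimate.
\STATE \emph{Batch 2:} if program \eqref{eq:program} has a solution $w$, pull each $x$ exactly $\lceil w_x\rceil$ times, and commit to $\tilde x$ if test \eqref{eq:test} passes.
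\STATE \emph{Batch 3:} play $\Des(\cX,\lceil\log^2T\rceil)$. If the estimate of one arm exceeds all others by more than $2\omega$, where $\omega=\sqrt{2\log(2KT)}/\log T$, commit to that arm.
\ENDIF
\STATE $\cA_J\leftarrow\cX$.
\FOR{$j=J,J-1,\dots,0$}
\STATE $(\cA_{j-1},\hat x)\leftarrow\textsc{Phase}(\cA_j,\varepsilon_j,v_j)$, as in Definition~\ref{def:phase}.
\ENDFOR
\STATE Commit to $\hat x$.
\end{algorithmic}
\end{algorithm}

\paragraph{Batch 1:} \emph{Estimate the gaps.} Let $\tilde\mu_x$ be the estimates from this batch, $\tilde x$ their maximizer, and $\tilde\Delta_x=\tilde\mu_{\tilde x}-\tilde\mu_x$. The allocation for the next batch solves the convex program
\begin{equation}\label{eq:program}
\begin{split}
\text{minimize }\ &\sum_xw_x\tilde\Delta_x\quad\text{over }w\in[1,\infty)^{\cX}\text{ with }\sum_xw_x\le\log^2T,\\
\text{subject to }\ &(1+\xi)\sqrt{2\log T}\,\|\tilde x-x\|_{H_w^{-1}}\le\tilde\Delta_x-2\xi\quad\text{for all }x\ne\tilde x.
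\end{split}
\end{equation}
The feasible set is compact. If it is empty, batch 2 is skipped.

\paragraph{Batch 2:} \emph{Certify the leader.} With $H$ and $\hat\mu$ computed from this batch, the test passes if
\begin{equation}\label{eq:test}
\hat\mu_{\tilde x}-\hat\mu_x\ge\sqrt{2\log T}\,\|\tilde x-x\|_{H^{-1}}\quad\text{for all }x\ne\tilde x.
\end{equation}
The threshold needs no union bound, because $\tilde x$ was chosen before the batch began.

\paragraph{Batch 3:} \emph{Try again with more data.} On a fixed instance with large $T$, this batch reduces the probability of entering the phases to at most $1/T$.

\paragraph{Later batches:} \emph{Rank, then eliminate.} Ordinary elimination compares each arm with the largest estimate. That estimate is biased upwards, which costs a factor $\sqrt{\log K}$ even when $K=d$. We first obtain a better reference value, by resampling a rapidly shrinking list of leaders.

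\begin{definition}\label{def:phase}
Given $\cA\subseteq\cX$, $\varepsilon\in(0,1]$ and $v\ge2$, set $q_0=v$, $k_0=d$, and for $i\ge0$
\[
q_{i+1}=e^{q_i},\qquad k_{i+1}=\lceil d/q_{i+1}^4\rceil,\qquad s_i=\lceil4^iq_i\Lambda/\varepsilon^2\rceil.
\]
Let $I=\min\{i\ge0:k_{i+1}=1\}$ and $S_0=\cA$. The procedure $\textsc{Phase}(\cA,\varepsilon,v)$ is as follows.

\underline{\emph{Ranking.}} For $i=0,\dots,I$, play $\Des(S_i,s_i)$ as one batch and compute the estimates $\hat\mu^i$. Let $S_{i+1}$ consist of the $k_{i+1}$ arms of $S_i$ with the largest estimates, or all of $S_i$ if it has fewer arms. Write $S_{I+1}=\{\hat x\}$ and $\hat m=\hat\mu^I_{\hat x}$.

\underline{\emph{Elimination.}} Return $(\cA',\hat x)$, where
\[
\cA'=\{x\in\cA:\hat\mu^0_x\ge\hat m-32\varepsilon\}\cup\{\hat x\}.
\]
\end{definition}

An arm that drops out of the ranking can still belong to $\cA'$. The ranking only serves to produce $\hat m$ and $\hat x$.

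\begin{remark}
The schedule \eqref{eq:schedule} satisfies
\begin{equation}\label{eq:recursion}
\varepsilon_{j+1}=\varepsilon_j^2/(\rho v_j^2).
\end{equation}
The usual grid corresponds to $\varepsilon_{j+1}=\varepsilon_j^2/\rho$. It gives every phase the same regret bound, and summing these bounds produces the factor $\log\log T$. With \eqref{eq:recursion}, phase $j$ costs $O(\sqrt{d\Lambda T}/v_j)$, which is summable. The fast growth of $v_j$ also makes $I=0$ in all but the last few phases.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\begin{definition}
An algorithm \emph{uses at most $B$ batches} if there are possibly random times $0=t_0\le t_1\le\dots\le t_B=T$ with the following property. For each $b$, the time $t_b$ and the arms of rounds $t_{b-1}+1,\dots,t_b$ are chosen from the first $t_{b-1}$ rewards and the algorithm's random seed.
\end{definition}

We begin with the two lower bounds, which are proved in Appendix~\ref{app:lower}. Let $\Theta(\cX)=\{\theta:\max_{x\in\cX}|\la x,\theta\ra|\le1\}$.

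\begin{theorem}\label{thm:lower}
For all integers $2\le d\le K$ there is a set $\cX\subset\RR^d$ of at most $K$ arms such that, for every $T\ge1$ and every algorithm,
\[
\sup_{\theta\in\Theta(\cX)}R_T\ge c\min\{T,\sqrt{d\Lambda T}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:batch}
Let $\cX$ contain two linearly independent arms. Every algorithm that uses at most $B$ batches satisfies
\[
\sup_{\theta\in\Theta(\cX)}R_T\ge c\,T^{1/(2-2^{1-B})}.
\]
\end{theorem}

\begin{remark}\label{rem:batch}
The exponent in Theorem~\ref{thm:batch} is at least $\frac12+2^{-B-1}$, and $\sqrt{d\Lambda T}\le d\sqrt T$. So regret $O(\sqrt{d\Lambda T})$ requires $T^{2^{-B-1}}\le Cd$, that is,
\[
B\ge\log_2\log_2T-\log_2\log_2(Cd)-1.
\]
\end{remark}

Our main theorem, proved in Appendix~\ref{app:upper}, gives the corresponding upper bounds. Define
\[
\kappa(d)=\log^*d\cdot\big|\{j\ge0:4v_j<\log d\}\big|.
\]
Then $\kappa(d)=0$ for $d\le2980$, and $\kappa(d)=O(\log^*d\cdot\log\log\log d)$ for large $d$.

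\begin{theorem}\label{thm:main}
For every instance and every $T\ge3$, Algorithm~\ref{alg:main} satisfies
\[
R_T\le CL\sqrt{dT\min\{d,\log(eK/d)\}}
\]
and uses at most $\log_2\log_2T+4+\kappa(\min\{d,T\})$ batches.

Suppose also that $\xi=\xi_T\to0$, and fix an instance with a unique best arm. Then
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\le c^*.
\]
For all large $T$ the algorithm uses exactly $3$ batches with probability at least $1-3KT^{-\xi^3/2}$, and its expected number of batches tends to $3$.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:lower} and \ref{thm:main}, with the trivial bound $R_T\le2LT$, show that the minimax regret for means in $[-1,1]$ is
\[
\Theta\Big(\min\big\{T,\ d\sqrt T,\ \sqrt{dT\log(eK/d)}\big\}\Big).
\]
The batch bound is $(1+o(1))\log_2\log_2T$, uniformly in $d$ and $K$. By Remark~\ref{rem:batch}, its leading constant is optimal whenever $\log\log d=o(\log\log T)$, and for fixed $d$ it is optimal up to an additive constant.
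\end{remark}

\begin{remark}
\citet{ren} show that an asymptotically optimal algorithm needs $3$ batches in expectation on some instances. They bound the probability that E$^4$ uses more than three by $2/\log^2T$. By letting $\xi$ decrease slowly, our bound on this probability can be made to decay at any prescribed rate $T^{-o(1)}$.
\end{remark}

\section{Conclusion and Future Work}

We determined the minimax regret of linear bandits with $K$ fixed arms up to an absolute constant. A single algorithm attains it with $(1+o(1))\log_2\log_2T$ batches, and is also asymptotically optimal with $3$ batches in expectation.

The results are theoretical. We report no experiments, the constants are large, and we have not analyzed the time needed to compute the designs. Our proofs use only that a design cannot be improved by exchanging one arm, so local search suffices. It remains open how the additive term in the optimal number of batches depends on $d$, and in particular whether $\kappa(d)$ is necessary.

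\appendix

\section{Lower Bounds on the Regret and the Batch Complexity}\label{app:lower}

The hard arm set is a union of orthogonal blocks. Each block has about $k^2$ arms in dimension $k$, and each carries a Gaussian random parameter. In one block we add a signal along a single arm. The signal lifts that arm above every arm of the other blocks. The main step is to show that the Gaussian parameter nevertheless hides the signal from an adaptive learner.

The arms of a block come from the standard four-wise independent sample space \citep{abi}. Let $k=2^r-1$ and $N=(k+1)^2$. Let $u_1,\dots,u_N\in\RR^k$ list the unit vectors
\[
k^{-1/2}\big((-1)^{\operatorname{Tr}(az+bz^3)}\big)_{z\in\mathbb F_{2^r}\setminus\{0\}},\qquad a,b\in\mathbb F_{2^r},
\]
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For uniform $i$, the signs of $u_i$ are unbiased and four-wise independent. Indeed, the product of the signs over a set of coordinates has mean zero unless $\sum z=\sum z^3=0$ over that set. For one or two coordinates, $\sum z\ne0$. For three or four, $\sum z=0$ implies $\sum z^3=(z_1+z_2)(z_1+z_3)(z_2+z_3)\ne0$.

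Let $0\preceq A\preceq I_k$, so that $\|A\|_F^2\le k$, and let $i,j$ be independent and uniform. Expanding the quadratic forms gives
\begin{equation}\label{eq:moments}
\EE_i\,u_i^\top Au_i=\frac{\tr A}k,\qquad\operatorname{Var}_i(u_i^\top Au_i)\le\frac{2\|A\|_F^2}{k^2}\le\frac2k,\qquad\EE_{i,j}(u_i^\top Au_j)^2=\frac{\|A\|_F^2}{k^2}\le\frac1k.
\end{equation}

\begin{lemma}\label{lem:detect}
There is an absolute constant $k_0\ge100$ with the following property. Let $k=2^r-1\ge k_0$, $\gamma=16\sqrt{\log k}$, $\sigma>0$ and $n\sigma^2\le k/6400$. A possibly randomized procedure makes $n$ adaptive queries $a_t\in\RR^k$ with $\|a_t\|_2\le1$, and observes $\la a_t,\theta\ra$ plus independent $N(0,1)$ noise. Let $P_w$ be the law of its seed and observations when $\theta\sim N(\sigma w,\sigma^2I_k)$. Then
\[
\operatorname{TV}\Big(P_0,\ \frac1N\sum_{i=1}^NP_{\gamma u_i}\Big)\le\frac18.
\]
\end{lemma}

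The proof is in Appendix~\ref{app:detect}.

\subsection{Three Constructions}

Fix $T$. Call $(d,K,h)$ \emph{hard} if there are a set of at most $K$ arms in $\RR^d$ and a prior on $\theta$ such that
\begin{itemize}
\item $\max_x|\mu_x|\le h$ almost surely, and
\item every algorithm has regret at least $hT/10$ on average over the prior.
\end{itemize}
Hardness is preserved when $d$ or $K$ increases. The first two parts of the next lemma are standard.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] If $m\ge2$ and $0<h\le\frac12\sqrt{m/T}$, then $(m,m,h)$ is hard.
\item[(b)] If $(d,K,h)$ is hard and $p\ge1$ is an integer, then $(pd,K^p,ph)$ is hard.
\item[(c)] If $k=2^r-1\ge k_0$, $m\ge8$ and $0<h\le\frac18\sqrt{mk\log k/T}$, then $(mk,m(k+1)^2,h)$ is hard.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the arms $e_1,\dots,e_m$ and $\theta=he_b$ with $b$ uniform. Let $T_b$ count the pulls of $e_b$. Let $\EE_b$ and $\EE_0$ refer to $\theta=he_b$ and $\theta=0$. Pinsker's inequality gives $\EE_bT_b\le\EE_0T_b+\frac{Th}2\sqrt{\EE_0T_b}$. By concavity, the average over $b$ is at most $T/m+\frac{Th}2\sqrt{T/m}\le3T/4$. So the average regret is at least $hT/4$.

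(b) Take the Cartesian product of $p$ copies of the arm set, with the product prior. The regret is the sum of the regrets in the $p$ factors. A learner for one factor can simulate the product problem: it draws the other parameters itself and adds their contribution to each reward. So each factor contributes at least $hT/10$.

(c) Split $\RR^{mk}$ into $m$ coordinate blocks and place a copy of $u_1,\dots,u_N$ in each. Put $\gamma=16\sqrt{\log k}$ and $\sigma=4h/(5\gamma)$. Let $g_1,\dots,g_m$ be independent $N(0,I_k)$ vectors, each conditioned on $\max_i|\la u_i,g\ra|\le\gamma/4$. The conditioning changes the law of one vector by at most
\begin{equation}\label{eq:condition}
2Ne^{-\gamma^2/32}=2(k+1)^2k^{-8}\le1/16
\end{equation}
in total variation.

Under $Q_0$ the parameter is $(\sigma g_1,\dots,\sigma g_m)$. Under $Q_b$ we also add $\sigma\gamma u_i$ to block $b$, with $i$ uniform. Our prior is the uniform mixture of $Q_1,\dots,Q_m$. Under $Q_b$, all means have absolute value at most $5\sigma\gamma/4=h$. The planted arm has mean at least $3\sigma\gamma/4$, and arms outside block $b$ have mean at most $\sigma\gamma/4$. So every arm outside block $b$ has gap at least $\sigma\gamma/2=2h/5$.

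Let $T_b$ count the pulls in block $b$, and put $n=\lfloor4T/m\rfloor\le T/2$. Since $\sigma^2=h^2/(400\log k)\le mk/(25600\,T)$, we have $n\sigma^2\le k/6400$.

The event $\{T_b>n\}$ can be decided with $n$ queries to block $b$. To do so, simulate the other blocks and run the algorithm until it asks for pull number $n+1$ in block $b$ or the horizon ends. We apply Lemma~\ref{lem:detect} to this procedure, and \eqref{eq:condition} to block $b$ under each of the two hypotheses. This gives
\[
Q_b(T_b>n)\le Q_0(T_b>n)+\tfrac18+\tfrac2{16}.
\]
In any run, at most $m/4$ blocks have $T_b>n$. Hence the average of $Q_b(T_b>n)$ over $b$ is at most $1/2$. The average regret is at least $\frac12\cdot\frac T2\cdot\frac{2h}5=hT/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that $(d,K,h)$ is hard for every $0<h\le c\sqrt{d\Lambda/T}$, with an arm set that depends only on $d$ and $K$. Taking $h=\min\{1,c\sqrt{d\Lambda/T}\}$ then proves the theorem.

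\textbf{Case $K\le d^2$.} We prove hardness for all $h\le c_1\sqrt{d\log(eK/d)/T}$, with $c_1$ an absolute constant. Let $\lambda=K/d\in[1,d]$. If $\lambda<32k_0$, use Lemma~\ref{lem:hard}(a) with $m=d$.

Otherwise let $k+1$ be the power of two in $(\lambda/16,\lambda/8]$, and let $m=\lfloor d/k\rfloor$. Then $k\ge\lambda/32\ge k_0$, $m\ge8$ and $d/2\le mk\le d$. Moreover
\[
m(k+1)^2\le\frac dk\cdot2k\cdot\frac\lambda8\le K,\qquad\log(e\lambda)\le\log(32ek)\le2\log k.
\]
Lemma~\ref{lem:hard}(c) gives the claim.

\textbf{Case $K>d^2$.} Let $p$ be the largest integer in $[1,d/2]$ with $(d/p)^{2p}\le K$. It exists because $p=1$ qualifies. Put $d'=\lfloor d/p\rfloor$, so that $d'\ge2$ and $d'\ge d/(2p)$. Apply the first case to $(d',d'^2)$, and then Lemma~\ref{lem:hard}(b). Since $p^2d'\ge pd/2$, the triple $(d,K,h)$ is hard whenever
\[
h^2T\le\tfrac12c_1^2\,d\,p\log(ed').
\]
It remains to check that $p\log(ed')\ge\Lambda/8$. If $p=\lfloor d/2\rfloor$, then $p\ge d/3\ge\Lambda/3$. Otherwise the maximality of $p$ gives
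\[
\Lambda\le2\log K<4(p+1)\log\frac d{p+1}\le8p\log(ed').
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:batch}}

Choose $z$ orthogonal to one arm but not to all arms, scaled so that $\max_x|\la x,z\ra|=1$. For $\delta\in(0,1]$, both $\delta z$ and $-\delta z$ lie in $\Theta(\cX)$. The gaps of any arm under these two parameters sum to at least $\delta$. Let $R$ be the worst-case regret. The first round alone, with $\delta=1$, shows that $R\ge1/2$.

Define
\[
p_b=2^{b-B-1},\qquad n_0=1,\qquad n_b=17R\sqrt{n_{b-1}}/p_b^2\quad(1\le b\le B).
\]
All $n_b$ are at least $1$. We claim that $n_B\ge T$.

Suppose not. Then one of the events $E_b=\{t_{b-1}\le n_{b-1},\ t_b>n_b\}$ always occurs. Since $\sum_bp_b<1$, some $b$ has $\PP_0(E_b)\ge p_b$, where $\PP_0$ refers to $\theta=0$. Put $\delta=p_b/(2\sqrt{n_{b-1}})$. Let $F_\pm$ be $\one_{E_b}$ times the fraction of rounds $t\le t_b$ whose arm has gap at least $\delta/2$ under $\pm\delta z$. Then $F_++F_-\ge\one_{E_b}$, so we may assume that $\EE_0F_+\ge p_b/2$.

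The variable $F_+\in[0,1]$ depends only on the seed and the rewards of rounds $t\le n_{b-1}$. By Pinsker's inequality, the laws of these data under $0$ and $\delta z$ differ by at most $\delta\sqrt{n_{b-1}}/2=p_b/4$ in total variation. The regret under $\delta z$ is therefore at least
\[
\frac\delta2\cdot n_b\cdot\frac{p_b}4=\frac{p_b^2n_b}{16\sqrt{n_{b-1}}}>R.
\]
This contradiction proves the claim. Unrolling the recursion gives
\[
\log T\le\log n_B=\sum_{i=0}^{B-1}2^{-i}\log(17R\cdot4^{i+1})\le(2-2^{1-B})\log(17R)+\log256.
\]
Hence $R\ge T^{1/(2-2^{1-B})}/(17\cdot256)$.\qed

\section{Proof of the Main Theorem in Section~\ref{sec:theory}}\label{app:upper}

We first state four lemmas, which are proved in Appendix~\ref{app:lemmas}. Their probability statements hold conditionally on all earlier batches.

\begin{lemma}\label{lem:design}
Let $\cA$ span a space of dimension $r$. Then $\Des(\cA,s)$ has at most $2rs$ pulls, pulls each arm at most $3s$ times, and satisfies $\|x\|^2_{H^{-1}}\le1/s$ for every $x\in\cA$.
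\end{lemma}

The quantity $\Lambda$ enters through the next lemma. It bounds the number of badly estimated arms relative to $d$, which is cheaper than requiring that there be none.

\begin{lemma}\label{lem:count}
After $\Des(\cA,s)$ is played, let $U(t)=|\{x\in\cA:|\hat\mu_x-\mu_x|>t\}|$. For all $t>0$,
\[
\EE\min\{d,U(t)\}\le d\,e^{\Lambda-st^2/4}.
\]
\end{lemma}

A few poor arms may survive a phase, so we track sums of gaps in place of the largest gap. Define
\[
M_{\cA}(t)=|\{x\in\cA:\mu^*(\cA)-\mu_x>t\}|,\qquad G_k(\cA)=\int_0^\infty\min\{k,M_{\cA}(t)\}\,dt.
\]
Thus $G_k(\cA)$ is the sum of the $k$ largest gaps within $\cA$.

\begin{lemma}[Cost of a phase]\label{lem:cost}
In $\textsc{Phase}(\cA,\varepsilon,v)$ we have $\sum_{i=0}^Is_i\sqrt{k_id}\le4vd\Lambda/\varepsilon^2$. The phase makes at most $8vd\Lambda/\varepsilon^2$ pulls. The sum of $\mu^*(\cA)-\mu_{x_t}$ over these pulls is at most $3\sum_{i=0}^Is_iG_{k_i}(\cA)$.
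\end{lemma}

\begin{lemma}[Output of a phase]\label{lem:output}
The output $(\cA',\hat x)$ of $\textsc{Phase}(\cA,\varepsilon,v)$ satisfies
\begin{enumerate}
\item[(a)] $\EE[\mu^*(\cA)-\mu_{\hat x}]\le33\varepsilon$;
\item[(b)] $\EE[\mu^*(\cA)-\mu^*(\cA')]\le68\,\varepsilon e^{-8v}$;
\item[(c)] $\EE\,G_k(\cA')\le129\,\varepsilon\sqrt{kd}$ for $1\le k\le d$.
\end{enumerate}
\end{lemma}

\subsection{The Finite-time Setting}

If $T\le1024\,d\Lambda$, there is one batch and $R_T\le2LT\le64L\sqrt{d\Lambda T}$. From now on let $T>1024\,d\Lambda$. We will use $T\rho=d\Lambda/\rho=\sqrt{d\Lambda T}$. We will also use $v_j\ge2^j$, which implies $\sum_j1/v_j\le2$.

We first check that exploration ends before the horizon. The opening runs only if $T\ge d\log^4T$. By Lemma~\ref{lem:design} and \eqref{eq:program}, its length is at most
\[
2d\lceil\log T\rceil+2\log^2T+2d\lceil\log^2T\rceil\le9d\log^2T\le9\sqrt{dT}\le9T/32.
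\]
By Lemma~\ref{lem:cost}, phase $j$ has length at most $8T/(2^{2^{j+1}}v_j^7)\le T/(32v_j)$. All phases together therefore take at most $T/16$ rounds.

\textbf{Batch complexity:} From $\varepsilon_J<1$ we get $2^{2^{J+1}}<\rho^{-2}\le T$. So there are $J+1\le\log_2\log_2T$ phases. Each uses $1+I$ batches, where $I$ is the number of indices $i\ge1$ with $q_i^4<d$. This number is at most $\log^*d$. In phase $j$ it is zero unless $4v_j<\log d$, because $q_1^4=e^{4v_j}$. Adding the opening and the final batch gives at most $\log_2\log_2T+\kappa(d)+4$ batches. Since $d<T$, this is the stated bound.

\textbf{Minimax optimality:} The pulls of the opening cost at most $18L\sqrt{dT}$.

If $\tilde x$ is suboptimal, passing \eqref{eq:test} against a best arm requires a deviation that has probability at most $1/T$ by \eqref{eq:subg}. In batch 3, Lemma~\ref{lem:design} and \eqref{eq:subg} give
\begin{equation}\label{eq:third}
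\PP\big(\max_x|\hat\mu_x-\mu_x|>\omega\big)\le2Ke^{-\omega^2\log^2T/2}=1/T.
\end{equation}
Outside this event, batch 3 can commit only to a best arm. So the opening commits to a suboptimal arm with probability at most $2/T$, which adds at most $4L$ to the regret.

Now condition on the opening and suppose the phases are reached. The sets $\cA_j$ are nested, so every arm $x$ satisfies
\[
\Delta_x\le[\mu^*(\cX)-\mu^*(\cA_0)]+[\mu^*(\cA_j)-\mu_x]\qquad(0\le j\le J).
\]
Let $V_j$ be the sum of $\mu^*(\cA_j)-\mu_{x_t}$ over the pulls of phase $j$. The remaining regret is at most
\begin{equation}\label{eq:decomp}
T\,\EE[\mu^*(\cX)-\mu^*(\cA_0)]+\sum_{j=0}^J\EE V_j+T\,\EE[\mu^*(\cA_0)-\mu_{\hat x}].
\end{equation}

For the first term, we telescope and apply Lemma~\ref{lem:output}(b). Since $2^{2^j}\le e^{v_j}$ and $v_j^4\le e^{4v_j}$, the term is at most
\[
68\,T\rho\sum_j2^{2^j}v_j^4e^{-8v_j}\le68\,T\rho\sum_je^{-3v_j}\le136\,T\rho.
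\]

For the second term, we have
\[
\EE\,G_k(\cA_j)\le129L\,\varepsilon_{j+1}\sqrt{kd}\qquad(0\le j\le J,\ 1\le k\le d).
\]
For $j<J$ this is Lemma~\ref{lem:output}(c). For $j=J$ it follows from $G_k(\cX)\le2Lk$ and $\varepsilon_{J+1}\ge1$. The numbers $I$, $s_i$ and $k_i$ of each phase are deterministic, so Lemma~\ref{lem:cost} and \eqref{eq:recursion} give
\[
\EE V_j\le3\cdot129L\,\varepsilon_{j+1}\cdot\frac{4v_jd\Lambda}{\varepsilon_j^2}=\frac{1548\,L\,T\rho}{v_j}.
\]
The sum over $j$ is at most $3096\,LT\rho$.

By Lemma~\ref{lem:output}(a), the third term of \eqref{eq:decomp} is at most $33T\varepsilon_0=1056\,T\rho$. Adding all contributions gives $R_T\le CL\sqrt{d\Lambda T}$.

\subsection{The Asymptotic Setting}

Fix an instance with a unique best arm $x^*$, and let $T$ be large. In this subsection $O(\cdot)$ may depend on the instance. Let $\cE$ be the event that $|\tilde\mu_x-\mu_x|\le\xi$ for all $x$. By Lemma~\ref{lem:design} and \eqref{eq:subg}, $\PP(\cE^c)\le2KT^{-\xi^3/2}$. On $\cE$ we have $\tilde x=x^*$ and $|\tilde\Delta_x-\Delta_x|\le2\xi$.

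Fix $\zeta>0$ and a feasible point $\alpha$ of \eqref{eq:cstar}. Put $w^\circ_x=1+(1+\zeta)^2\alpha_x\log T$. For large $T$ we have $\sum_xw^\circ_x\le\log^2T$, and on $\cE$ every $x\ne x^*$ satisfies
\[
(1+\xi)\sqrt{2\log T}\,\|x^*-x\|_{H_{w^\circ}^{-1}}\le\frac{1+\xi}{1+\zeta}\Delta_x\le\Delta_x-4\xi\le\tilde\Delta_x-2\xi.
\]
So on $\cE$ the point $w^\circ$ is feasible for \eqref{eq:program}, and batch 2 is played.

\textbf{Batch complexity:} The design matrix of batch 2 satisfies $H\succeq H_w$. On $\cE$, the constraints of \eqref{eq:program} therefore give
\[
\Delta_x\ge\tilde\Delta_x-2\xi\ge(1+\xi)\sqrt{2\log T}\,\|x^*-x\|_{H^{-1}}\qquad(x\ne x^*).
\]
By \eqref{eq:subg} with $u=\xi\sqrt{2\log T}$, the test fails at a given $x$ with conditional probability at most $T^{-\xi^2}$. Hence the algorithm commits after batch 2, using exactly three batches, except with probability at most
\[
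p_T=3KT^{-\xi^3/2}\le3K\exp\big(-\tfrac12(\log T)^{1/4}\big).
\]
It always uses $O(\log\log T)$ batches, so the expected number tends to $3$.

\textbf{Asymptotic optimality:} All contributions but one are $o(\log T)$.
\begin{itemize}
\item Batch 1 costs $O(\xi\log T)$.
\item Batch 2 on $\cE^c$, and batch 3, together cost $O(p_T\log^2T)=o(1)$.
\item Wrong commitments in the opening cost at most $4L$.
\item For large $T$ we have $4\omega<\Delta_{\min}$, so batch 3 commits unless the event in \eqref{eq:third} occurs. The phases are thus reached with probability at most $1/T$, and all later rounds then cost at most $2L$ in expectation.
\end{itemize}

It remains to bound the cost of batch 2 on $\cE$. Put $\lambda=2\xi/\Delta_{\min}$, which tends to $0$. On $\cE$ we have $(1-\lambda)\Delta_x\le\tilde\Delta_x\le(1+\lambda)\Delta_x$ for all $x$, including $x^*$. The optimality of $w$ gives
\[
\sum_x\lceil w_x\rceil\Delta_x\le2LK+\frac{1+\lambda}{1-\lambda}\sum_xw_x^\circ\Delta_x.
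\]
Therefore $\limsup_TR_T/\log T\le(1+\zeta)^2\sum_x\alpha_x\Delta_x$. Letting $\zeta\to0$ and taking the infimum over $\alpha$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:detect}}\label{app:detect}

By conditioning on the seed, we may assume the procedure is deterministic. Let $\mathcal F_t$ be generated by the observations $y_1,\dots,y_t$, and let $\EE_0$ denote expectation under $P_0$.

\textbf{The likelihood ratio.} Put $\Sigma_t=(\sigma^{-2}I_k+\sum_{s\le t}a_sa_s^\top)^{-1}$, the posterior covariance of $\theta$. Under $P_w$ and given $\mathcal F_{t-1}$, the observation $y_t$ is Gaussian with
\[
\text{mean }\ a_t^\top\Sigma_{t-1}\Big(\frac w\sigma+\sum_{s<t}a_sy_s\Big)\qquad\text{and variance }\ \nu_t^2=1+a_t^\top\Sigma_{t-1}a_t.
\]
Define
\[
z_t=\frac{y_t-a_t^\top\Sigma_{t-1}\sum_{s<t}a_sy_s}{\nu_t},\qquad b_t=\frac{\Sigma_{t-1}a_t}{\sigma\nu_t},\qquad A_t=\sum_{s\le t}b_sb_s^\top.
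\]
Both $b_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable. Under $P_w$, the conditional law of $z_t$ is $N(\la w,b_t\ra,1)$. So the density of $P_w$ with respect to $P_0$ on $\mathcal F_t$ is
\[
Z_t(w)=\exp\Big(\sum_{s\le t}\la w,b_s\ra z_s-\tfrac12w^\top A_tw\Big).
\]
For every fixed $w$ this is a $P_0$-martingale with mean one. Also
\begin{equation}\label{eq:product}
Z_t(w)Z_t(w')=Z_t(w+w')\exp(w^\top A_tw').
\end{equation}

The Sherman--Morrison formula gives $\sigma^2b_tb_t^\top=\Sigma_{t-1}-\Sigma_t$. Hence $A:=A_n=I_k-\Sigma_n/\sigma^2\preceq I_k$. Since $\Sigma_{t-1}\preceq\sigma^2I_k$, we also have $\|b_t\|_2\le\sigma$. With $\delta=1/3200$, this gives $\tr A\le n\sigma^2\le\delta k/2$.

Put $w_i=\gamma u_i$ and $\beta=\gamma^2\delta=0.08\log k$. Define
\[
E_i=\{w_i^\top Aw_i\le\beta\}=\{u_i^\top Au_i\le\delta\},\qquad Y=\frac1N\sum_iZ_n(w_i)\one_{E_i}.
\]
We show that $Y$ is close to $1$ in $L^2(P_0)$.

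\textbf{First moment.} By \eqref{eq:moments} and Chebyshev's inequality over the index $i$, every outcome satisfies
\begin{equation}\label{eq:few}
\frac1N\sum_i\one_{E_i^c}\le\frac8{\delta^2k}.
\end{equation}
Fix $i$ and let $\tau=\max\{t\le n:w_i^\top A_tw_i\le\beta\}$. This is a stopping time, because $A_t$ is increasing and $A_{t+1}$ is $\mathcal F_t$-measurable. Moreover $E_i^c=\{\tau<n\}\in\mathcal F_\tau$. By \eqref{eq:product} and optional stopping, $\EE_0Z_\tau(w_i)^2\le e^\beta\,\EE_0Z_\tau(2w_i)=e^\beta$. By Cauchy--Schwarz,
\[
P_{w_i}(E_i^c)=\EE_0[Z_\tau(w_i)\one_{E_i^c}]\le\big(e^\beta P_0(E_i^c)\big)^{1/2}.
\]
Averaging over $i$ and using Jensen's inequality with \eqref{eq:few}, we get
\[
1-\EE_0Y=\frac1N\sum_iP_{w_i}(E_i^c)\le\Big(\frac{8e^\beta}{\delta^2k}\Big)^{1/2}=O(k^{-0.46}).
\]

\textbf{Second moment.} On $E_i\cap E_j$ we have $|w_i^\top Aw_j|\le\beta$ and $(w_i+w_j)^\top A(w_i+w_j)\le4\beta$. The second bound and \eqref{eq:product} give
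\[
\EE_0\big[Z_n(w_i+w_j)^2\one_{E_i\cap E_j}\big]\le e^{4\beta}.
\]
We use \eqref{eq:product} again, then $e^x\le1+e^\beta|x|$ for $|x|\le\beta$, and then Cauchy--Schwarz:
\begin{align*}
\EE_0\big[Z_n(w_i)Z_n(w_j)\one_{E_i\cap E_j}\big]
&\le1+e^\beta\,\EE_0\big[Z_n(w_i+w_j)\one_{E_i\cap E_j}|w_i^\top Aw_j|\big]\\
&\le1+e^{3\beta}\big(\EE_0(w_i^\top Aw_j)^2\big)^{1/2}.
\end{align*}
Average over $i$ and $j$. The last bound in \eqref{eq:moments} holds for every outcome, so Jensen's inequality gives
\[
\EE_0Y^2\le1+e^{3\beta}\gamma^2k^{-1/2}=1+256\,k^{-0.26}\log k.
\]

\textbf{Conclusion.} The density of the mixture with respect to $P_0$ is at least $Y$. So the total variation distance is at most
\[
\EE_0(1-Y)_+\le\big(\EE_0(1-Y)^2\big)^{1/2}=\big(2(1-\EE_0Y)+\EE_0Y^2-1\big)^{1/2}.
\]
The right side tends to $0$ as $k\to\infty$, uniformly over $n$, $\sigma$ and the procedure.\qed

\subsection{Proof of Lemma~\ref{lem:design}}

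We use the classical exchange argument for D-optimal designs; see \citet{madan}. Assume $r\ge1$, and let $n=r(s+1)\le2rs$. The matrix $H$ is invertible on the span of $\cA$, since some multiset of size $n$ contains a basis. Write $\tau_{xy}=x^\top H^{-1}y$ and $\tau_x=\tau_{xx}$.

Replacing one pull of $y$ by a pull of $x\in\cA$ multiplies the determinant by
\begin{equation}\label{eq:swap}
(1+\tau_x)(1-\tau_y)+\tau_{xy}^2,
\end{equation}
so this quantity is at most $1$. Sum over the $n$ pulls $y$, using $\sum_y\tau_y=r$ and $\sum_y\tau_{xy}^2=\tau_x$. We get $(1+\tau_x)(n-r)+\tau_x\le n$, and so $\tau_x\le r/(rs+1)\le1/s$.

Some pulled arm $x$ has $\tau_x\ge r/n=1/(s+1)$. With this $x$, \eqref{eq:swap} shows that every pulled arm $y$ has $\tau_y\ge1/(s+2)$. If $y$ is pulled $n_y$ times, then $H\succeq n_yyy^\top$, which implies $n_y\tau_y\le1$. Hence $n_y\le s+2\le3s$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

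By Lemma~\ref{lem:design} and \eqref{eq:subg},
\[
\EE U(t)\le2Ke^{-st^2/2}\le d\,e^{\log(eK/d)-st^2/4}.
\]

For the other bound, let $X$ be the matrix whose rows are the pulled arms, and let $\eta$ be the noise vector. Let $\Pi$ be the projection onto the column space of $X$, which has rank $r\le d$. We have $\hat\mu_x-\mu_x=\la XH^{-1}x,\Pi\eta\ra$ and $\|XH^{-1}x\|_2^2\le1/s$. So all errors are at most $\|\Pi\eta\|_2/\sqrt s$ in absolute value. With $g$ an independent standard Gaussian vector,
\[
\EE e^{\|\Pi\eta\|_2^2/4}=\EE e^{\la\Pi g,\eta\ra/\sqrt2}\le\EE e^{\|\Pi g\|_2^2/4}=2^{r/2}\le e^d.
\]
By Markov's inequality, $\EE\min\{d,U(t)\}\le d\,\PP(U(t)\ge1)\le d\,e^{d-st^2/4}$. The lemma follows from the smaller of the two bounds.\qed

\subsection{Proof of Lemma~\ref{lem:cost}}

Since $\varepsilon\le1\le\Lambda$, we have $s_i\le2\cdot4^iq_i\Lambda/\varepsilon^2$. For $1\le i\le I$ we have $k_i\ge2$, and so $k_i\le2d/q_i^4$. From $q_1\ge e^2$ and $q_{i+1}\ge100q_i$ for $i\ge1$, we get $\sum_{i\ge1}4^i/q_i\le1$. Hence
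\[
\sum_{i=0}^Is_i\sqrt{k_id}\le\frac{2d\Lambda}{\varepsilon^2}\Big(v+\sqrt2\sum_{i\ge1}\frac{4^i}{q_i}\Big)\le\frac{4vd\Lambda}{\varepsilon^2}.
\]

The span of $S_i$ has dimension at most $k_i\le d$. By Lemma~\ref{lem:design}, step $i$ makes at most $2k_is_i\le2s_i\sqrt{k_id}$ pulls. This gives the second claim.

Step $i$ also pulls each arm at most $3s_i$ times. So at most $3s_i\min\{k_i,M_{\cA}(t)\}$ of its pulls go to arms with $\mu^*(\cA)-\mu_x>t$. Integrating over $t$ gives the third claim.\qed

\subsection{Proof of Lemma~\ref{lem:output}}

Write $m=\mu^*(\cA)$. Let $x_i^*$ be a best arm of $S_i$; it is determined before step $i$. Define $W_i$ as the larger of two quantities:
\begin{itemize}
\item the error $|\hat\mu^i_{x_i^*}-\mu_{x_i^*}|$;
\item the $k_{i+1}$-th largest of the errors $|\hat\mu_x^i-\mu_x|$ over $x\in S_i$, taken to be $0$ if $|S_i|<k_{i+1}$.
\end{itemize}
Put $W=\sum_{i=0}^IW_i$.

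\textbf{Accuracy of the ranking.} We claim that $\mu^*(S_{i+1})\ge\mu^*(S_i)-2W_i$. This is clear if $x_i^*\in S_{i+1}$. Otherwise $S_{i+1}$ has $k_{i+1}$ arms, so one of them has error at most $W_i$. Its estimate is at least that of $x_i^*$, and the claim follows.

In the last step $k_{I+1}=1$, so $W_I$ bounds every error and $|\hat m-\mu^*(S_I)|\le W_I$. Summing over the steps gives
\begin{equation}\label{eq:rank}
m-\mu_{\hat x}\le2W,\qquad m-2W\le\hat m\le m+W.
\end{equation}

\textbf{The tail of $W$.} We have $k_{i+1}\le d$ and $d/k_{i+1}\le e^{4q_i}$. By \eqref{eq:subg}, Lemmas~\ref{lem:design} and \ref{lem:count}, and Markov's inequality,
\[
\PP(W_i>t)\le2e^{-s_it^2/2}+e^{4q_i+\Lambda-s_it^2/4}\le e^{5q_i\Lambda-s_it^2/4}.
\]
The last step uses $q_i\ge2$ and $\Lambda\ge1$. Take $t=2^{-i}u\varepsilon$ with $u\ge8$. The exponent is then at most $q_i\Lambda(5-u^2/4)\le-uq_i$. Since $q_i\ge v+i$, a union bound gives $\PP(W>2u\varepsilon)\le2e^{-uv}$. Equivalently,
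\begin{equation}\label{eq:tail}
\PP(W>t)\le2e^{-vt/(2\varepsilon)}\qquad(t\ge16\varepsilon).
\end{equation}
Integrating this tail, we obtain
\begin{equation}\label{eq:tailmean}
\EE\big[W\one\{W>16\varepsilon\}\big]\le(32+4/v)\,\varepsilon e^{-8v}\le34\,\varepsilon e^{-8v}.
\end{equation}

\textbf{Parts (a) and (b).} By \eqref{eq:rank} and \eqref{eq:tailmean}, $\EE[m-\mu_{\hat x}]\le32\varepsilon+68\,\varepsilon e^{-16}\le33\varepsilon$. This is (a).

If $W\le16\varepsilon$, then $\hat\mu^0_{x_0^*}\ge m-W\ge\hat m-2W\ge\hat m-32\varepsilon$, so $x_0^*\in\cA'$. In every case $\hat x\in\cA'$. Hence $m-\mu^*(\cA')\le2W\one\{W>16\varepsilon\}$, and \eqref{eq:tailmean} gives (b).

\textbf{Part (c).} Let $t\ge128\varepsilon$ and suppose that $W\le t/4$. An arm $x$ counted by $M_{\cA'}(t)$ has $m-\mu_x>t$. By \eqref{eq:rank} it is not $\hat x$, so it passed the elimination threshold:
\[
\hat\mu^0_x\ge\hat m-32\varepsilon\ge m-t/2-t/4>\mu_x+t/4.
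\]
Thus $M_{\cA'}(t)\le U(t/4)$ on this event, where $U$ counts the errors of step $0$. By \eqref{eq:tail}, Lemma~\ref{lem:count} and $v\ge2$,
\[
\EE\min\{d,M_{\cA'}(t)\}\le2d\,e^{-t/(4\varepsilon)}+d\,e^{\Lambda(1-t^2/(32\varepsilon^2))}\le3d\,e^{-t/(4\varepsilon)}.
\]
For $k\le d$ it follows that
\[
\EE\min\{k,M_{\cA'}(t)\}\le\min\{k,3de^{-t/(4\varepsilon)}\}\le\sqrt{3kd}\,e^{-t/(8\varepsilon)}.
\]
Integrating over $t$, and using the bound $k$ for $t<128\varepsilon$, gives
\[
\EE\,G_k(\cA')\le128\,k\varepsilon+8\sqrt3\,e^{-16}\varepsilon\sqrt{kd}\le129\,\varepsilon\sqrt{kd}.
\]
This proves (c).\qed

\end{document}
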